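\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\sC}{{\mathcal C}}
\newcommand{\sE}{{\mathcal E}}
\newcommand{\sG}{{\mathcal G}}
\newcommand{\sH}{{\mathcal H}}
\newcommand{\sU}{{\mathcal U}}
\newcommand{\sX}{{\mathcal X}}
\newcommand{\g}{\gamma}
\newcommand{\eps}{\epsilon}
\newcommand{\Yt}{\tilde{Y}}
\newcommand{\fhat}{\widehat{f}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}

\title{Gradient Descent on Nonconvex Corrected Risks,\\ with Application to\\
Learning from Label Proportions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Kernel classifiers for multiple corrupted sources can be defined as minimizers of a
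weighted, noise-corrected logistic risk. This objective is in general not convex, and we ask
how much regularization gradient descent needs in order to find its global minimizer. Let
$n$ be the number of instances, $S$ the total signal-to-noise ratio of the sources, and
$\lambda$ the regularization parameter. We prove that if $\lambda S\ge C\log n$, then with
high probability gradient descent converges linearly to the unique global minimizer, for
every bounded kernel and every clean sample. For learning from label proportions we prove a
converse: if the proportions lie on one side of $\frac12$ and $\lambda S\le c\log n$,
gradient descent can be trapped with high probability. We also show that all stationary
points are universally consistent when $\lambda\to0$ and $\lambda S\to\infty$. The proofs
combine an argument from differential privacy with a nonlinear version of Rudelson's
inequality.
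\end{abstract}

\section{INTRODUCTION}

We study the optimization problem behind the method of \citet{scott19} for binary
classification from several samples with noisy labels. That method corrects the loss on each
sample for its noise, weights the samples by their signal-to-noise ratios (SNRs), and adds a
penalty $\lambda\|f\|^2$ in a reproducing kernel Hilbert space (RKHS). Its consistency
theorem concerns the global minimizer of the resulting objective, while its implementation
runs gradient descent with the logistic loss. The two agree if the objective is convex.
However, correcting a cost-sensitive loss can make the terms of many training instances
concave, and then the objective may be nonconvex for all $\lambda$ below a constant. This
raises the question of when gradient descent computes the estimator that the theory
describes.

We show that the answer is governed by the product of $\lambda$ and the total SNR $S$, and
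that the threshold is of order $\log n$. We then apply the result to learning from label
proportions (LLP), where the sources are pairs of bags and concave terms appear whenever
both proportions of a pair lie on the same side of $\frac12$. For bounded noise,
\citet{scott19} state consistency under the condition $\lambda n/\log n\to\infty$. It turns
out that the logarithm in this condition is not needed for consistency, but is, up to a
constant, what global optimization requires.

\subsection{Related Work and Contributions}

Corrected losses are due to \citet{natarajan18}, who give a condition under which the
correction preserves convexity; see also \citet{duplessis15} and \citet{patrini16}. The
reduction of LLP to corrupted sources is developed further by \citet{scott20} and
\citet{zhang22}. Closely related estimators for two unlabeled samples are studied by
\citet{lu19,lu20}. Recent analyses of LLP \citep{li24,busa25} concern sample complexity. On
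the computational side there are worst-case hardness results \citep{fish17,saket21} and
efficient algorithms for Gaussian features \citep{brahmbhatt23}. These works do not address
global minimization of a nonconvex corrected risk.

The closest results come from nonconvex estimation. \citet{loh12,loh15} treat objectives
that include least squares corrected for noisy covariates. Under restricted strong
convexity, they place all stationary points within statistical error of the truth.
\citet{mei18} prove global convergence of gradient descent for several empirical risks in
dimension $p$, assuming subgaussian features and $n\gtrsim p\log p$. \citet{ma20} use
leave-one-out sequences to keep gradient descent in a region of strong convexity, for
specific random designs. \citet{foster18} give dimension-free uniform bounds on gradients,
which control the risk of stationary points but do not identify the empirical minimizer.
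Comparing the empirical Hessian with its mean in operator norm incurs an error of order
$n^{-1/2}$ even at a single point, so that route needs $\lambda\gtrsim n^{-1/2}$. Relative
Hessian bounds go further for convex losses, under conditions that keep the estimator near a
deterministic point \citep{marteau19}.

Our main contribution is exact global optimality down to $\lambda\asymp(\log n)/S$, with no
assumption on the dimension, the spectrum of the kernel, the features or the clean labels,
together with a matching lower bound. To our knowledge, no distribution-free guarantee of
this kind was available for $\lambda\ll n^{-1/2}$.

The proof uses two tools that may be of independent interest. The first is a relative
deviation inequality for smooth convex functions of linear forms, with a single logarithm.
For quadratics it is the inequality of \citet{rudelson99}. For general smooth functions, the
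argument of \citet{srebro10} gives $\log^3n$ in place of $\log n$; see also the
sparsification bounds of \citet{jambulapati24}. The idea of saving logarithms in chaining
through uniform convexity is taken from \citet{guedon07}, \citet{talagrand14} and
\citet{lee23}. We implement it with a perceptron-like encoding in the spirit of
\citet{zhang02}.

The second tool transfers this inequality from a fixed point to a point chosen by a stable
algorithm. That privacy prevents overfitting is due to \citet{dwork15}. We also borrow
output perturbation \citep{chaudhuri11}, the distance to instability \citep{dwork09},
domination by independent bits \citep{steinke23}, the stability recursion for gradient
descent \citep{hardt16}, and the removal of Gaussian noise by imaginary noise
\citep{stefanski89}. Noise is added only in the analysis, and never by the algorithm.

\subsection{Notation and Terminology}

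Let $k$ be a positive semidefinite kernel on $\sX$, scaled so that $k(x,x)\le1$, and let
$\sH$ be its RKHS. Norms, gradients and Hessians refer to the inner product of $\sH$. A
\emph{stationary point} is a zero of the gradient. The logistic loss is
$$
\varphi(t):=\log(1+e^{-t})=\psi(t)-t/2+\log2,\qquad\text{where}\quad\psi(t):=\log\cosh(t/2).
$$
The function $\psi$ is even, $\psi'$ has range $(-\frac12,\frac12)$,
$0<\psi''(t)\le\min(\frac14,e^{-|t|})$, and $|\psi'''|\le1$. The letters $C$ and $c$ denote
positive universal constants whose values may change between occurrences.

\subsection{Outline}

Sec.~\ref{sec:mult} states the convergence theorem for general sources. Sec.~\ref{sec:llp}
specializes it to LLP and shows that it is sharp. Sec.~\ref{sec:cons} treats consistency,
Sec.~\ref{sec:disc} discusses limitations, and Sec.~\ref{sec:proofs} contains all proofs.

\section{OPTIMIZATION WITH MULTIPLE CORRUPTED SOURCES}
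\label{sec:mult}

We recall the objective of \citet{scott19}, determine when it is convex, and then state our
main result.

\subsection{The Corrected Objective}

Source $i\in\{1,\ldots,N\}$ supplies $n_i$ instances, and $n:=\sum_in_i\ge2$. Each clean
label $y\in\{-1,1\}$ in source $i$ is flipped independently with known probability
$\rho_i^y$, where $\rho_i^++\rho_i^-<1$. The source also has costs
$\alpha_i^+,\alpha_i^-\ge\frac12$. The two cases of interest are $\alpha_i=(1,1)$ for the
ordinary risk, and $\alpha_i=(\frac1{2\pi_i},\frac1{2(1-\pi_i)})$ for the balanced error
rate (BER), where $\pi_i$ is the class prior of the source. The corrected loss
$$
\ell_i(t,y):=\frac{(1-\rho_i^{-y})\,\alpha_i^{y}\,\varphi(yt)
-\rho_i^{y}\,\alpha_i^{-y}\,\varphi(-yt)}{1-\rho_i^+-\rho_i^-}
$$
satisfies $\E[\ell_i(t,\Yt)\mid Y=y]=\alpha_i^y\varphi(yt)$, where $Y$ is the clean label
and $\Yt$ the noisy one \citep{natarajan18}.

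Let $\theta_i\in(0,1]$ be any number such that $\ell_i(\cdot,y)$ is $(1/\theta_i)$-Lipschitz
for both $y$. In the two cases above one may take
$\theta_i=(1-\rho_i^+-\rho_i^-)/[(1+|\rho_i^+-\rho_i^-|)\max(\alpha_i^+,\alpha_i^-)]$
\citep[Lemma 9]{scott19}. The SNR of source $i$ is $n_i\theta_i^2$. Define the total SNR and
the weights by
$$
S:=\sum_{i=1}^Nn_i\theta_i^2,\qquad w_i:=\frac{n_i\theta_i^2}{S}.
$$
These weights optimize the generalization bounds of \citet{scott19}. For $\lambda>0$, the
objective is
$$
J(f):=\sum_{i=1}^N\frac{w_i}{n_i}\sum_{j=1}^{n_i}\ell_i(f(X_{ij}),\Yt_{ij})+\lambda\|f\|^2,
\qquad f\in\sH.
$$

It is convenient to number the instances by a single index $j=1,\ldots,n$. Write $\theta_j$
for the parameter of the source of instance $j$, and $x_j:=k(\cdot,X_j)$. Set
$\Lambda:=2\lambda S$. Up to an additive constant, $S\cdot J$ equals $F_{\Yt}$, where for
$y\in\{-1,1\}^n$,
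\begin{equation}
\label{eq:F}
F_y(f):=\sum_{j=1}^n\Big[c_j(y_j)\,\psi(\ip f{x_j})-b_j(y_j)\,\ip f{x_j}\Big]
+\frac\Lambda2\|f\|^2
\end{equation}
for suitable coefficients $c_j(\pm1)$ and $b_j(\pm1)$. The Lipschitz bound and unbiasedness
give
\begin{equation}
\label{eq:coef}
\tfrac12|c_j(\pm1)|+|b_j(\pm1)|\le\theta_j,\qquad \E\,c_j(\Yt_j)\ge\tfrac12\theta_j^2,
\end{equation}
where the expectation is conditional on the clean sample.

\subsection{Convexity}

By \eqref{eq:coef}, each term of $F_{\Yt}$ is convex on average, but its realized
coefficient may be negative. For a rich kernel, the convex terms do nothing to offset the
concave ones.

\begin{prop}
\label{prop:conv}
Suppose that the Gram matrix of $X_1,\ldots,X_n$ is invertible. Then $J$ is convex if and
only if the operator $A:=\sum_j\max(-c_j(\Yt_j),0)\,x_j\otimes x_j$ has norm at most
$4\Lambda$.
\end{prop}

When a fixed fraction of the terms is concave, $\|A\|$ is typically of order $n$. Convexity
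then requires $\lambda$ to stay bounded away from zero, which in general rules out
consistency.

\subsection{Global Convergence}

By \eqref{eq:coef}, the Hessian of $J$ has norm at most
$\beta:=2\lambda+\frac12\sum_iw_i/\theta_i$. We consider gradient descent in $\sH$,
\begin{equation}
\label{eq:gd}
f_0=0,\qquad f_{m+1}=f_m-\eta\nabla J(f_m).
\end{equation}
The iterates lie in the span of $x_1,\ldots,x_n$, and each step costs one multiplication by
the Gram matrix.

\begin{thm}
\label{thm:main}
Fix any kernel and sources as above, and any clean sample. Let $0<\delta<1$ and
$1/(n\beta)\le\eta\le1/\beta$, and suppose that
$$
\lambda S\ge C\log(n/\delta).
$$
With probability at least $1-\delta$ over the label noise, $J$ has a unique global minimizer
$\fhat$, and
\begin{align*}
J(f)-J(\fhat)&\ge\tfrac34\lambda\|f-\fhat\|^2&&\text{for all }f\in\sH,\\
J(f_m)-J(\fhat)&\le\big(1-\tfrac32\eta\lambda\big)^m\big(J(0)-J(\fhat)\big)
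&&\text{for all }m\ge0.
\end{align*}
\end{thm}

If all terms were convex, the standard bounds would be the same, with $1$ and $2$ in place
of $\frac34$ and $\frac32$. Thus, above the threshold, the concave terms cost only a
constant factor. The hypothesis involves the noise levels only through $S$, the quantity
that also controls the generalization bound. Individual sources may be arbitrarily noisy or
consist of a single point.

{\bf Additional remarks:}
{\bf (1)} The proof shows that $J$ lies above a tangent paraboloid at every iterate, on all
of $\sH$. It is an induction. If this property holds near the earlier iterates, then the
next iterate is insensitive to each label. A master theorem (Theorem~\ref{thm:master})
states that the property holds, with high probability, near any point that is insensitive to
each label.

{\bf (2)} One cannot in general argue that $\fhat$ is close to a deterministic point.
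Suppose that the noise rates are fixed and positive, all instances coincide, and all clean
labels are $+1$. The slope at $+\infty$ of the sum in \eqref{eq:F} then has mean zero and
fluctuations of order $\sqrt n$. Hence $\fhat$ fluctuates on the scale $\sqrt n/\Lambda$,
which is large when $\lambda\ll n^{-1/2}$.

{\bf (3)} The proof uses only \eqref{eq:F}, \eqref{eq:coef} and the independence of the
noisy labels given the clean sample. It therefore also covers known noise rates that depend
on the features.

\section{LEARNING FROM LABEL PROPORTIONS}
\label{sec:llp}

\subsection{Paired Bags}

In the model of \citet{scott19}, source $i$ is a pair of bags with proportions
$\g_i^-<\g_i^+$. Each of its $n_i$ instances is generated independently, by tossing a fair
coin $\Yt$ to select a bag and then drawing $X$ from $\g_i^{\Yt}P_++(1-\g_i^{\Yt})P_-$. Here
$P_+$ and $P_-$ are the class-conditional distributions. They show that this is a label
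noise model with $\pi_i=(\g_i^++\g_i^-)/2$, and that for the BER one may take
$\theta_i=\g_i^+-\g_i^-$. Writing $\kappa_i:=1-\g_i^+-\g_i^-$, their corrected loss
satisfies
\begin{equation}
\label{eq:llp}
\theta_i^2\,\ell_i(t,y)=\theta_i(\theta_i+\kappa_iy)\,\psi(t)-\tfrac12\theta_iy\,t
+\text{const}.
\end{equation}
If $\g_i^-\le\frac12\le\g_i^+$, both coefficients of $\psi$ are nonnegative. Otherwise
$\omega_i:=|\kappa_i|-\theta_i$ is positive and equals twice the distance from
$[\g_i^-,\g_i^+]$ to $\frac12$. Every instance in one of the two bags then has coefficient
$-\theta_i\omega_i$. This is the usual situation when large bags are drawn at random from an
imbalanced population.

Proposition 7 of \citet{scott19} shows that, for bags of equal size, the empirical risk is
convex along constant decision functions. Their Sec.~4.4 infers convexity of the kernel
objective, but this does not follow. For example, let all pairs share parameters $\theta$
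and $\omega>0$, and let half of the instances fall in the lower bags. Take a Gaussian kernel
and distinct instances in a bounded set, on which $k\ge k_0>0$. Then
$\|A\|\ge\ip{x_1}{Ax_1}\ge k_0^2\theta\omega n/2$. By Proposition~\ref{prop:conv}, $J$ is
nonconvex whenever $\lambda<k_0^2\omega/(16\theta)$, however large $n$ is.

Theorem~\ref{thm:main} supplies the missing justification. For any proportions and any
$P_\pm$, gradient descent finds the global minimizer with probability at least $1-\delta$
provided that
$$
\lambda\sum_{i=1}^Nn_i(\g_i^+-\g_i^-)^2\ge C\log(n/\delta).
$$

\subsection{Sharpness of the Threshold}

The next result shows that this condition cannot be weakened, either in its dependence on
$n$ or in its dependence on the gap between the proportions.

\begin{thm}
\label{thm:lower}
Let all pairs of bags have the same proportions $\g^-<\g^+$, with $\omega>0$. Let $n$ be
sufficiently large in terms of $\g^\pm$, and suppose that
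$$
0<\lambda S\le c\,\omega^3\log n.
$$
Then there are distributions $P_\pm$ on the unit ball of a Euclidean space such that, for
the linear kernel, the following holds with probability at least $1-e^{-\sqrt n/8}$. The
objective $J$ has at least $3^{n^{3/4}/2}$ strict local minimizers, and the iterates
\eqref{eq:gd} satisfy $\inf_mJ(f_m)>\min J$ for every step size.
\end{thm}

This gives a dichotomy for a common pair of proportions. If they straddle $\frac12$, the
objective is convex for every $\lambda$. If they do not, the regularization that guarantees
global convergence for all bounded kernels and all distributions is of order
$\log n/(n(\g^+-\g^-)^2)$, with constants that depend only on the distance to $\frac12$.

\section{CONSISTENCY OF STATIONARY POINTS}
\label{sec:cons}

Just below the threshold, being trapped is statistically harmless. Suppose now that the
clean instances are independent, and iid within each source. Suppose also that either all
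sources share one clean distribution and $\alpha_i=(1,1)$, or they share $P_\pm$ and use the
costs for the BER. Let $\sE$ denote the clean logistic risk or the logistic BER,
respectively.

\begin{thm}
\label{thm:stat}
For every $\lambda>0$,
$$
\E\sup_{f:\,\nabla J(f)=0}\sE(f)\ \le\
\inf_{h\in\sH}\left\{\sE(h)+\lambda\|h\|^2+\frac{(2+\|h\|_\infty)^2}{\lambda S}\right\}.
$$
\end{thm}

For a universal kernel on a compact metric space, $\inf_{\sH}\sE$ equals the infimum over
all measurable functions \citep[Ch.~5]{steinwart08}. Hence every choice of stationary point
is universally consistent if $\lambda\to0$ and $\lambda S\to\infty$. For the logistic loss,
this removes the logarithm, the bounded noise condition and the need for a global minimizer
from Theorem 5 of \citet{scott19}.

\section{DISCUSSION}
\label{sec:disc}

We have determined how much regularization gradient descent needs in order to minimize a
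corrected logistic risk. Several questions remain. First, Theorem~\ref{thm:main} does not
say that $J$ has only one stationary point, and we do not know whether this holds at the
same threshold. Second, the lower bound is a worst case over kernels, and the threshold for
a particular smooth kernel may be smaller. Third, we analyze the gradient in $\sH$. Descent
in the Euclidean geometry of the expansion coefficients follows a different path, which our
result does not cover.

The model could also be broadened. We use the analyticity of the logistic loss, so the hinge
loss would need another argument. We also use independent bag assignments. Requiring the two
bags of each pair to have exactly equal sizes conditions on an event of probability at least
$\prod_i(n_i+1)^{-1}$. This leaves the order of the sufficient condition unchanged when $N$
is bounded, but is wasteful for many small bags.

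\section{PROOFS}
\label{sec:proofs}

Through the proof of Theorem~\ref{thm:main}, the clean sample is fixed. We identify the span
of $x_1,\ldots,x_n$ with $\R^p$, and recall that $\|x_j\|\le1$ and $0<\theta_j\le1$. We
prove two lemmas and then the master theorem. The first lemma is the nonlinear version of
Rudelson's inequality.

\begin{lemma}
\label{lem:dev}
Let $B_1,\ldots,B_n:\R\to\R$ be convex with $1$-Lipschitz derivatives and
$B_j(0)=B_j'(0)=0$. Let $\xi_1,\ldots,\xi_n$ be independent and centered, with $\xi_j$
confined to an interval of length $4\theta_j$. For $u\ge\log(2n)$, with probability at least
$1-e^{-u}$, every $g\in\R^p$ with $\|g\|\le1$ satisfies
$$
\Big|\sum_j\xi_jB_j(\ip g{x_j})\Big|
\le C\sqrt{u\Big(1+\sum_j\theta_j^2B_j(\ip g{x_j})\Big)}.
$$
\end{lemma}

\begin{proof}
Abbreviate $B_j(g):=B_j(\ip g{x_j})$ and $s_j(g):=B_j'(\ip g{x_j})$. For $V\ge1$, let $T_V$
be the set of $g$ with $\|g\|\le1$ and $\sum_j\theta_j^2B_j(g)\le V$. We show that
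$\sup_{T_V}|\sum_j\xi_jB_j(g)|\le C\sqrt{uV}$ with probability at least $1-e^{-2u}$. Since
$\sum_j\theta_j^2B_j(g)\le n/2$ on the unit ball, the lemma then follows from a union bound
over the powers of two $V\in[1,n]$.

\emph{Step 1: a potential.} Let $\nu_j:=\theta_j^2/V$, and let
$|z|_\nu:=(\sum_j\nu_jz_j^2)^{1/2}$ for $z\in\R^n$. Define
$$
W(h):=\|h\|^2+\sum_j\nu_jB_j(h),\qquad
D_j(h',h):=B_j(h')-B_j(h)-s_j(h)\ip{h'-h}{x_j}.
$$
Then $W\le2$ on $T_V$. Convexity and smoothness give the standard inequalities
\begin{equation}
\label{eq:coco}
\tfrac12\big(s_j(h')-s_j(h)\big)^2\le D_j(h',h)\le\tfrac12\ip{h'-h}{x_j}^2.
\end{equation}
In particular $s_j(h)^2\le2B_j(h)$, so the matrix $Q_h:=\sum_j\nu_js_j(h)^2x_jx_j^\top$ has
trace at most $2W(h)$. If $h$ minimizes $W$ over a closed convex set containing $h'$, then
$\ip{\nabla W(h)}{h'-h}\ge0$, and therefore
\begin{equation}
\label{eq:pyth}
W(h')-W(h)\ge\|h'-h\|^2+\sum_j\nu_jD_j(h',h).
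\end{equation}
For each $h$, fix an orthonormal eigenbasis of $Q_h$ with eigenvalues
$\mu_1\ge\cdots\ge\mu_p$, and put $\mu_{p+1}:=0$. Let $\Pi_{h,r}$ be the projection onto the
first $r$ eigenvectors. Fix an enumerated $\frac12$-net, of size at most $5^r$, of the unit
sphere in the range of $\Pi_{h,r}$.

\emph{Step 2: an encoding.} Fix $g\in T_V$. We maintain a polyhedron $\sC$ containing $g$,
and the minimizer $h$ of $W$ on $\sC$. Thus $W(h)\le2$ and $\tr Q_h\le4$ at all times.
Initially $\sC=\R^p$ and $h=0$. There are levels $i=0,\ldots,I$, where
$I:=\lceil\log_2n\rceil$. At level $i$ we set $a_i:=2^{-i}$ and make the following moves for
as long as one applies, updating $h$ after each move.
\begin{itemize}
\item[(A)] Suppose that $\tau\ip{g-h}{x_j}>a_i$ for some $j$ and some sign $\tau$. Intersect
$\sC$ with $\{z:\tau\ip{z-h}{x_j}\ge a_i\}$ and record $(j,\tau)$, at cost $3u$.
\item[(B)] Suppose that $\ip{g-h}{Q_h(g-h)}>16a_i^2/u$. We have
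$\ip z{Q_hz}=\sum_r(\mu_r-\mu_{r+1})\|\Pi_{h,r}z\|^2$ and
$\sum_rr(\mu_r-\mu_{r+1})=\tr Q_h\le4$, so some $r$ satisfies
$\|\Pi_{h,r}(g-h)\|^2\ge4ra_i^2/u$. Some element $v$ of the corresponding net then has
$\ip{g-h}v\ge a_i\sqrt{r/u}$. Intersect $\sC$ with $\{z:\ip{z-h}v\ge a_i\sqrt{r/u}\}$ and
record $r$ and the index of $v$, at cost $4r$.
\end{itemize}
By \eqref{eq:pyth}, move (A) raises $W(h)$ by at least $a_i^2$, and move (B) by at least
$ra_i^2/u$. Hence each level terminates. We then record an end symbol, at cost $1$, and call
the current point $h_i$. Put $h_{-1}:=0$ and $e_i:=W(h_i)-W(h_{i-1})$, so that $e_i\ge0$ and
$\sum_ie_i\le2$. The word recorded through level $i$ has total cost
\begin{equation}
\label{eq:cost}
\Gamma_i\le i+1+4u\sum_{l\le i}4^le_l.
\end{equation}
This word determines $h_{i-1}$ and $h_i$, without reference to $g$ or $\xi$.

\emph{Step 3: a union bound.} The sum of $e^{-\text{cost}}$ over all symbols is at most
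$2ne^{-3u}+\sum_{r\ge1}(5e^{-4})^r+e^{-1}\le\frac34$. The sum over all finite words is
therefore at most $4$. Let $z^{(i)}_j:=B_j(h_i)-B_j(h_{i-1})$. Hoeffding's inequality gives
$\Pr(|\sum_j\xi_jz_j|>t)\le2\exp(-t^2/(8V|z|_\nu^2))$ for fixed $z$. Thus, except with
probability $8e^{-5u}\le e^{-2u}$, we have for all $g\in T_V$ and all $i$
\begin{equation}
\label{eq:link}
\Big|\sum_j\xi_jz_j^{(i)}\Big|\le\sqrt{8V(\Gamma_i+5u)}\;|z^{(i)}|_\nu.
\end{equation}

\emph{Step 4: summing the increments.} For $i\ge1$,
\begin{align*}
z_j^{(i)}={}&s_j(h_{i-1})\ip{g-h_{i-1}}{x_j}-s_j(h_i)\ip{g-h_i}{x_j}\\
&+\big(s_j(h_i)-s_j(h_{i-1})\big)\ip{g-h_i}{x_j}+D_j(h_i,h_{i-1}).
\end{align*}
We bound the four terms in $|\cdot|_\nu$. Move (B) does not apply at the end of a level, so
the first two contribute at most $(4a_{i-1}+4a_i)/\sqrt u$. Move (A) does not apply either,
so $|\ip{g-h_i}{x_j}|\le a_i$ and $|\ip{h_i-h_{i-1}}{x_j}|\le3a_i$. By \eqref{eq:pyth},
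$\sum_j\nu_jD_j(h_i,h_{i-1})\le e_i$. Together with \eqref{eq:coco}, these facts bound the
third term by $a_i\sqrt{2e_i}$ and the fourth by $a_i\sqrt{9e_i/2}$. Hence
$$
|z^{(i)}|_\nu\le a_i\big(12/\sqrt u+4\sqrt{e_i}\big).
$$
This also holds for $i=0$, because $z_j^{(0)}=D_j(h_0,0)\le1$ gives
$|z^{(0)}|_\nu\le\sqrt{e_0}$. By \eqref{eq:link} and Cauchy--Schwarz,
$$
\Big|\sum_j\xi_jB_j(h_I)\Big|
\le\sqrt{8V}\,\Big(\sum_{i=0}^I4^{-i}(\Gamma_i+5u)\Big)^{1/2}
\Big(\sum_{i=0}^I\Big(\frac{288}u+32e_i\Big)\Big)^{1/2}.
$$
The first sum is at most $Cu$, by \eqref{eq:cost} and $\sum_le_l\le2$. The second is at most
$C$, since $I+1\le3u$. Finally, $|B_j(g)-B_j(h_I)|\le\sqrt2\,a_I\le2/n$ and $|\xi_j|\le4$,
so replacing $h_I$ by $g$ changes the left side by at most $8$.
\end{proof}

The second lemma says that $\psi''$ is almost exactly the Gaussian smoothing of a
nonnegative function.

\begin{lemma}
\label{lem:deconv}
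For every $\sigma>0$ there is a continuous $\chi:\R\to[0,\frac12]$ such that, for a standard
normal $G$,
$$
\sup_t|\E\chi(t+\sigma G)-\psi''(t)|\le e^{-1/(2\sigma^2)}.
$$
\end{lemma}

\begin{proof}
The function $\psi''(z)=1/(2+2\cosh z)$ is holomorphic for $|\operatorname{Im}z|<\pi$. If
$|\operatorname{Im}z|\le1$, then $\operatorname{Re}\cosh z\ge0$, so
$\operatorname{Re}\psi''(z)\ge0$ and $|\psi''(z)|\le\frac12$. With $G'$ an independent
standard normal, let
$$
\chi(t):=\E\big[\operatorname{Re}\psi''(t+\mathrm i\sigma G')\,
{\bf1}_{\{|\sigma G'|\le1\}}\big].
$$
The variable $Z:=\sigma(G+\mathrm iG')$ is rotation invariant. By the mean value property,
$\E[\psi''(t+Z){\bf1}_{\{|Z|\le1\}}]=\psi''(t)\Pr(|Z|\le1)$. The error is therefore at most
$(\frac12+\frac14)\Pr(|Z|>1)$, and $\Pr(|Z|>1)=e^{-1/(2\sigma^2)}$.
\end{proof}

Call $f$ a \emph{support point} of $F_y$ if
\begin{equation}
\label{eq:support}
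F_y(f+g)\ge F_y(f)+\ip{\nabla F_y(f)}g+\tfrac38\Lambda\|g\|^2\qquad\text{for all }g.
\end{equation}
It suffices to check $g\in\R^p$, since an orthogonal component affects only the penalty. At
a support point, the Hessian is at least $\frac34\Lambda$.

For $y,y'\in\{-1,1\}^n$, let $\dist(y,y'):=\sum_j\theta_j{\bf1}_{\{y_j\ne y_j'\}}$, and let
$y^j$ denote $y$ with coordinate $j$ flipped. Given a map $\Phi:\{-1,1\}^n\to\R^p$, define
the set of unstable label vectors
$$
\sU:=\big\{y:\|\Phi(y)-\Phi(y^j)\|>4\theta_j/\Lambda\text{ for some }j\big\}.
$$
Say that $y$ is \emph{robust} for $\Phi$ if $\dist(y,\sU)\ge\Lambda/8$, where the distance
to the empty set is infinite.

\begin{thm}
\label{thm:master}
Let $\Yt_1,\ldots,\Yt_n$ be independent, and let $F_y$ be given by \eqref{eq:F} with
coefficients satisfying \eqref{eq:coef}. Let $u\ge\log(2n)$ and $\Lambda\ge Cu$. For every
map $\Phi$, the following holds with probability at least $1-e^{-u}$: if $\Yt$ is robust for
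$\Phi$, then every $f\in\R^p$ with $\|f-\Phi(\Yt)\|\le1$ is a support point of $F_{\Yt}$.
\end{thm}

\begin{proof}
Put $v:=7u$, $\sigma^2:=1/(2u)$ and $\eps_j:=\theta_j/32$. We may assume that
$\Lambda\ge480v$. Let $G$ be a standard Gaussian vector in $\R^p$, and let $\phi_\sigma$ be
the density of $\sigma G$.

\emph{Step 1: a private version of $\Phi$.} Define
$$
a(y):=\exp\Big(-v\big(1-8\dist(y,\sU)/\Lambda\big)_+\Big),\qquad
q(y,\zeta):=a(y)\,\phi_\sigma(\zeta-\Phi(y)).
$$
Then $a(y)=1$ for robust $y$, $a(y)=e^{-v}$ on $\sU$, and
$|\log a(y)-\log a(y^j)|\le8v\theta_j/\Lambda$. We claim that for all $y$ and $j$,
\begin{equation}
\label{eq:dp}
\int\big(q(y,\zeta)-e^{\eps_j}q(y^j,\zeta)\big)_+\,d\zeta\le e^{-v}.
\end{equation}
For $y\in\sU$ this holds because $q(y,\cdot)$ has mass $e^{-v}$. Otherwise let
$d:=\Phi(y^j)-\Phi(y)$, so that $\|d\|/\sigma\le4\theta_j\sqrt v/\Lambda$. At
$\zeta=\Phi(y)+\sigma G$,
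$$
\log\frac{q(y,\zeta)}{q(y^j,\zeta)}
\le\frac{8v\theta_j}\Lambda-\frac{\ip Gd}\sigma+\frac{\|d\|^2}{2\sigma^2}.
$$
Except with probability $e^{-v}$ we have $-\ip Gd\le\sqrt{2v}\,\|d\|$, and then the right
side is at most $15v\theta_j/\Lambda\le\eps_j$. This proves \eqref{eq:dp}.

\emph{Step 2: domination by independent labels.} Let $\mathsf Q$ be the measure on pairs
$(y,\zeta)$ with density $\Pr(\Yt=y)\,q(y,\zeta)$. Its total mass is at most one. For
$0\le j\le n$, set $q_j(y_{\le j},\zeta):=\E\,q((y_{\le j},\Yt_{>j}),\zeta)>0$. By Jensen's
inequality, \eqref{eq:dp} for the index $j$ also holds with $q_j$ in place of $q$.

For each $j$, call the label with the smaller value of $c_j$ \emph{low} and the other one
\emph{high}, breaking ties arbitrarily. Let $p_j$ be the probability that $\Yt_j$ is low.
Given $(y_{<j},\zeta)$, write $q_j^{\rm lo}$ and $q_j^{\rm hi}$ for the two values of $q_j$,
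so that $q_{j-1}=p_jq_j^{\rm lo}+(1-p_j)q_j^{\rm hi}$. Under $\mathsf Q$, the conditional
probability that $y_j$ is low given $(y_{<j},\zeta)$ is
$\bar p_j:=p_jq_j^{\rm lo}/q_{j-1}$. Since
$q_j^{\rm lo}-e^{\eps_j}q_{j-1}\le(q_j^{\rm lo}-e^{\eps_j}q_j^{\rm hi})_+$, we obtain
\begin{equation}
\label{eq:post}
\int(\bar p_j-e^{\eps_j}p_j)_+\,d\mathsf Q
=p_j\,\E_{\Yt_{<j}}\int\big(q_j^{\rm lo}-e^{\eps_j}q_{j-1}\big)_+\,d\zeta\le e^{-v}.
\end{equation}

We realize $\mathsf Q$ on the product of the measure $q_0(\zeta)\,d\zeta$ with the law of
independent uniform variables $U_1,\ldots,U_n$ on $[0,1]$, by declaring successively that
$y_j$ is low if and only if $U_j\le\bar p_j$. On the same space, let $y_j'$ be low if and
only if $U_j\le e^{\eps_j}p_j$, and put $c_j':=c_j(y_j')$. The variables $c_j'$ are
independent of each other and of $\zeta$. By \eqref{eq:post}, outside a set of measure
$ne^{-v}$,
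\begin{equation}
\label{eq:dom}
c_j(y_j)\ge c_j'\quad\text{for all }j.
\end{equation}
Moreover, \eqref{eq:coef} gives $|c_j'|\le2\theta_j$ and
$\E c_j'\ge\theta_j^2/2-4\theta_j(e^{\eps_j}-1)\ge\theta_j^2/4$.

\emph{Step 3: the inequality at $\zeta$.} Let $\chi_j$ be given by Lemma~\ref{lem:deconv}
for the standard deviation $\sigma\|x_j\|$, with $\chi_j:=\psi''$ if $x_j=0$. Define the
nonnegative functions
$$
B(t,s):=s^2\int_0^1(1-r)\psi''(t+rs)\,dr,\qquad
\tilde B_j(t,s):=s^2\int_0^1(1-r)\chi_j(t+rs)\,dr.
$$
Note that $B(t,s)=\psi(t+s)-\psi(t)-\psi'(t)s$, and that $\tilde B_j(t,\cdot)$ has second
derivative $\chi_j(t+\cdot)$. Fix $\zeta$ and $R>0$. Apply Lemma~\ref{lem:dev}, with $v$ in
place of $u$, to $\xi_j=c_j'-\E c_j'$ and the functions
$s\mapsto R^{-2}\tilde B_j(\ip\zeta{x_j},Rs)$. For $V\ge0$ we have
$V/4-C\sqrt{v(1+V)}\ge-\frac14-C^2v$. So, with probability at least $1-e^{-v}$,
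$$
\sum_jc_j'\,\tilde B_j(\ip\zeta{x_j},\ip g{x_j})\ge-CvR^2
\qquad\text{whenever }\|g\|\le R.
$$
We use this for the at most $3n$ radii $R=2^l$ with $|l|\le\lceil\log_2n\rceil$, and combine
it with \eqref{eq:dom}. It follows that, for a suitable $C$, the set $\sG$ of pairs
$(y,\zeta)$ satisfying
\begin{equation}
\label{eq:good}
\sum_jc_j(y_j)\,\tilde B_j(\ip\zeta{x_j},\ip g{x_j})\ge-Cv\|g\|^2
\qquad\text{whenever }1/n\le\|g\|\le n
\end{equation}
has $\mathsf Q(\sG^c)\le4ne^{-v}$.

\emph{Step 4: removing the noise.} Recall that $a(y)=1$ for robust $y$. By Markov's
inequality, with probability at least $1-e^{-u}$ the vector $y=\Yt$ either is not robust or
satisfies
$$
\Pr\nolimits_G\big((y,\Phi(y)+\sigma G)\notin\sG\big)\le4ne^{u-v}.
$$
Fix $y$ with the latter property, and let $\|f-\Phi(y)\|\le1$. The likelihood ratio of
$f+\sigma G$ with respect to $\Phi(y)+\sigma G$ has second moment at most
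$e^{1/\sigma^2}=e^{2u}$. By Cauchy--Schwarz,
$$
\Pr\nolimits_G\big((y,f+\sigma G)\notin\sG\big)\le(4ne^{-4u})^{1/2}\le1/n.
$$
The left side of \eqref{eq:good} is always at least $-n\|g\|^2$. For $1/n\le\|g\|\le n$, its
average over $\zeta=f+\sigma G$ is therefore at least $-(Cv+1)\|g\|^2$. By
Lemma~\ref{lem:deconv}, $\E_G\tilde B_j(\ip{f+\sigma G}{x_j},s)$ is within $e^{-u}s^2/2$ of
$B(\ip f{x_j},s)$. Since $\sum_j|c_j(y_j)|\le2n\le e^u$, we conclude that
\begin{equation}
\label{eq:final}
\sum_jc_j(y_j)\,B(\ip f{x_j},\ip g{x_j})\ge-Cu\|g\|^2
\end{equation}
for $1/n\le\|g\|\le n$.

If $\|g\|>n$, then $B(t,s)\le|s|$ bounds the left side of \eqref{eq:final} below by
$-2n\|g\|\ge-2\|g\|^2$. If $0<\|g\|<1/n$, rescale $g$ to have norm $1/n$. Because
$|\psi'''|\le1$, this changes each ratio $B(\ip f{x_j},\ip g{x_j})/\|g\|^2$ by at most
$1/(6n)$. Thus \eqref{eq:final} holds for all $g$, after increasing $C$. Finally,
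$F_y(f+g)-F_y(f)-\ip{\nabla F_y(f)}g$ equals the left side of \eqref{eq:final} plus
$\Lambda\|g\|^2/2$. This gives \eqref{eq:support} once $\Lambda\ge8Cu$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:conv}}

The Hessian of $F_{\Yt}$ at $f$ is
$\Lambda\,\mathrm{Id}+\sum_jc_j(\Yt_j)\psi''(f(X_j))\,x_j\otimes x_j$, which is at least
$\Lambda\,\mathrm{Id}-A/4$. This proves sufficiency. Since the Gram matrix is invertible,
for each $T$ there is an $f$ with $f(X_j)=0$ when $c_j(\Yt_j)<0$ and $f(X_j)=T$ otherwise.
As $T\to\infty$, the Hessian at this $f$ tends to $\Lambda\,\mathrm{Id}-A/4$, which proves
necessity.

\subsection{Proof of Theorem \ref{thm:main}}

Let $\bar\eta:=\eta/S$, and let $f_m(y)$ be the $m$th iterate of gradient descent on $F_y$
with step size $\bar\eta$. Then $f_m=f_m(\Yt)$. Every $F_y$ has Hessian of norm at most
$S\beta\le1/\bar\eta$. Put $u:=\log(2n^4/\delta)\le5\log(n/\delta)$. For $C$ large enough,
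$\Lambda\ge8$ and Theorem~\ref{thm:master} applies.

\emph{Step 1: support points imply robustness.} Fix $y$ and $m$. Suppose that the closed
unit balls around $f_0(y),\ldots,f_{m-1}(y)$ consist of support points of $F_y$. We claim
that $y$ is robust for $f_m(\cdot)$.

By \eqref{eq:coef}, the gradient of $F_{y'}-F_{y''}$ has norm at most $2\dist(y',y'')$, and
its Hessian has norm at most $\dist(y',y'')$. If $\dist(y,y')\le\Lambda/4$, the Hessian of
$F_{y'}$ is therefore at least $\Lambda/2$ on each of the balls. So
$f\mapsto f-\bar\eta\nabla F_{y'}(f)$ is $(1-\bar\eta\Lambda/2)$-Lipschitz on each ball.
Consequently, if $l<m$ and both $f_l(y')$ and $f_l(y'')$ lie in the ball around $f_l(y)$,
$$
\|f_{l+1}(y')-f_{l+1}(y'')\|
\le(1-\bar\eta\Lambda/2)\,\|f_l(y')-f_l(y'')\|+2\bar\eta\dist(y',y'').
$$
First take $y''=y$. Induction on $l$ gives $\|f_l(y')-f_l(y)\|\le4\dist(y,y')/\Lambda\le1$
for $l\le m$, so the iterates for $y'$ stay in the balls. The recursion thus applies to any
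$y',y''$ within distance $\Lambda/4$ of $y$, and gives
$\|f_m(y')-f_m(y'')\|\le4\dist(y',y'')/\Lambda$. If $\dist(y,y')<\Lambda/8$, then each
$(y')^j$ is within distance $\Lambda/8+1\le\Lambda/4$ of $y$. Hence $y'\notin\sU$, which
proves the claim.

\emph{Step 2: the first $n^4$ iterates.} Apply Theorem~\ref{thm:master} to
$\Phi=f_m(\cdot)$ for each $m=0,\ldots,n^4$. With probability at least
$1-(n^4+1)e^{-u}\ge1-\delta$, all the resulting implications hold. We work on this event and
write $F:=F_{\Yt}$. The map $f_0(\cdot)$ is constant, so $\Yt$ is robust for it. By Step 1
and induction, the unit ball around $f_m$ consists of support points of $F$ for every
$m\le n^4$.

\emph{Step 3: the remaining iterates.} Smoothness gives
\begin{equation}
\label{eq:descent}
F(f_{m+1})\le F(f_m)-\tfrac12\bar\eta\,\|\nabla F(f_m)\|^2.
\end{equation}
We have $F(0)=0$ and $F(f)\ge-n\|f\|+\Lambda\|f\|^2/2\ge-n^2/(2\Lambda)$. In particular $F$
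attains its minimum, and all minimizers lie in $\R^p$. Also
$S\beta\le\Lambda+n/2\le n\Lambda$, so $\bar\eta\ge1/(n^2\Lambda)$. If
$\|\nabla F(f_m)\|>3\Lambda/8$ for all $m<n^4$, then \eqref{eq:descent} would give
$F(f_{n^4})<-9\Lambda n^2/128<-n^2/(2\Lambda)$, which is impossible. Hence
$\|\nabla F(f_{m_0})\|\le3\Lambda/8$ for some $m_0<n^4$.

By \eqref{eq:support} at $f_{m_0}$, every $f$ with $F(f)\le F(f_{m_0})$ satisfies
$\|f-f_{m_0}\|\le1$. This includes all later iterates and all global minimizers, so these
are support points too.

\emph{Step 4: conclusion.} At a global minimizer $\fhat$ the gradient vanishes, and
\eqref{eq:support} reads $F(f)-F(\fhat)\ge\frac38\Lambda\|f-\fhat\|^2$. Dividing by $S$
gives the first inequality of the theorem, and with it uniqueness. Minimizing the right side
of \eqref{eq:support} over $g$ at $f_m$ gives
$\|\nabla F(f_m)\|^2\ge\frac32\Lambda(F(f_m)-F(\fhat))$. By \eqref{eq:descent}, the gap
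$F(f_m)-F(\fhat)$ shrinks at each step by at least the factor
$1-\frac34\bar\eta\Lambda=1-\frac32\eta\lambda$.

\subsection{Proof of Theorem \ref{thm:lower}}

Write $\theta,\kappa,\omega$ for the common parameters of the pairs, so that
$0<\omega\le|\kappa|\le1$. Let $M:=40(\Lambda+1)$. Let $n'$ be the smallest even integer
that is at least $M/\theta^2$, and let $n'':=\lceil3M/(\omega\theta^2)\rceil$. For fixed
$\g^\pm$, both are $O(\log n)$. Put $\tau:=-(1+\omega)\theta/\kappa$. Since
$(1+\omega)\theta\le\theta+\omega=|\kappa|$, we have $|\tau|\le1$. Choose an integer $D$
with the parity of $n''$ such that $|D|\le n''$ and $|D-\tau n''|\le1$.

Let $d:=\lfloor n/(2n'+2n'')\rfloor$, and let $\mathbf e_1,\ldots,\mathbf e_d$ be the
standard basis of $\R^d$. Let $P_+=P_-$ put mass $n'/n$ on each point $\pm\mathbf e_l$, mass
$n''/n$ on each point $\pm\mathbf e_l/2$, and the remaining mass on the origin. The noisy
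labels are then fair signs, independent of the instances. The function $F_{\Yt}$ is a sum of
$d$ coercive analytic functions, one of each coordinate of $f$.

Call coordinate $l$ a \emph{trap} if each of $\pm\mathbf e_l$ occurs exactly $n'$ times with
labels summing to $0$, and each of $\pm\mathbf e_l/2$ occurs exactly $n''$ times with labels
summing to $D$. By \eqref{eq:llp}, the linear terms of a trap cancel, and its function is
$$
H(t)=2K'\psi(t)+2K''\psi(t/2)+\Lambda t^2/2,
$$
where $K':=n'\theta^2\in[M,M+2]$ and $K'':=n''\theta^2+\theta\kappa D\in[-3M-2,-3M+1]$. This
function is even, with $H(0)=0$ and $H''(0)=K'/2+K''/8+\Lambda>0$. Using
$|t|/2-\log2\le\psi(t)\le|t|/2$, we also find
$$
H(20)\le20(M+2)-8.6(3M-1)+200\Lambda<0.
$$
So $H$ has a strict local minimum at $0$ and at least two global minimizers elsewhere, which
are strict by analyticity. If there are $Z\ge1$ traps, then $J$ has at least $3^Z$ strict
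local minimizers. Since $H'(0)=0$, gradient descent never moves a trap coordinate, and
therefore $J(f_m)\ge\min J+|H(20)|/S$ for all $m$.

It remains to count the traps. Let $\wp(r):=e^{-r}r^r/r!$, which is decreasing in $r$ and at
least $1/(e\sqrt r)$ for $r\ge1$. The four points of a given coordinate have the required
multiplicities with the multinomial probability
$$
\wp(n')^2\,\wp(n'')^2\,\frac{\wp(n-2n'-2n'')}{\wp(n)}\ge\frac1{e^4n'n''}.
$$
By the method of types, $r$ fair signs have a given feasible sum $s$ with probability at
least $e^{-s^2/r}/(r+1)$. Here
$$
D^2/n''\le2\tau^2n''+2\le\frac{8(3M+1)}{\omega\kappa^2}+2\le\frac{34M}{\omega^3}.
$$
Consequently,
$$
\E Z\ge\frac{d\,\exp(-68M/\omega^3)}{e^4(n'+1)^3(n''+1)^3}.
$$
By hypothesis, $M\le40+80c\,\omega^3\log n$. Choose $c$ with $68\cdot80\,c\le\frac18$. Then
$\E Z\ge n^{3/4}$ for all sufficiently large $n$. Changing one observation changes $Z$ by at
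most $2$, so McDiarmid's inequality gives $\Pr(Z<n^{3/4}/2)\le e^{-\sqrt n/8}$.

\subsection{Proof of Theorem \ref{thm:stat}}

Fix $h\in\sH$, and put $L:=2+\|h\|_\infty$. For $g\in\sH$, define
$$
T(g):=\frac1S\sum_j\tau_j(g(X_j)),\qquad
\tau_j(s):=\big[c_j(\Yt_j)\,\psi'(h(X_j)+s)-b_j(\Yt_j)\big]\,s.
$$
Thus $T(g)$ is the derivative of the weighted empirical risk at $h+g$ in the direction $g$.
By unbiasedness and the convexity of $\sE$, we have $\E T(g)\ge\sE(h+g)-\sE(h)$ for each
fixed $g$. If $h+g$ is stationary, then
$$
T(g)=-2\lambda\ip{h+g}g\le\lambda\|h\|^2-\lambda\|g\|^2.
$$
Every stationary point $f$ therefore satisfies
\begin{equation}
\label{eq:basic}
\sE(f)\le\sE(h)+\lambda\|h\|^2+\sup_{g\in\sH}\big\{\E T(g)-T(g)-\lambda\|g\|^2\big\}.
\end{equation}

Each $\tau_j$ is $L\theta_j$-Lipschitz. Indeed, with $t=h(X_j)+s$, \eqref{eq:coef} gives
$|\tau_j'(s)|\le\theta_j+2\theta_j\psi''(t)(|t|+\|h\|_\infty)\le L\theta_j$. Let
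$\varsigma_1,\ldots,\varsigma_n$ be independent Rademacher variables. The contraction lemma
of \citet{meir03} states that $\E\sup_g\{r(g)+\sum_j\varsigma_j\phi_j(g)\}$, for an
arbitrary function $r$, does not decrease when each $\phi_j$ is replaced by a function
$\tilde\phi_j$ with $|\phi_j(g)-\phi_j(g')|\le|\tilde\phi_j(g)-\tilde\phi_j(g')|$ for all
$g,g'$. By symmetrization and this lemma, the expectation of the supremum in
\eqref{eq:basic} is at most
\begin{align*}
2\,\E\sup_g\Big\{\frac1S\sum_j\varsigma_j\tau_j(g(X_j))-\frac\lambda2\|g\|^2\Big\}
&\le2\,\E\sup_g\Big\{\frac LS\Big\langle g,\sum_j\varsigma_j\theta_jx_j\Big\rangle
-\frac\lambda2\|g\|^2\Big\}\\
&=\frac{L^2}{\lambda S^2}\,\E\Big\|\sum_j\varsigma_j\theta_jx_j\Big\|^2
\le\frac{L^2}{\lambda S}.
\end{align*}
Taking the infimum over $h$ completes the proof.

\end{document}
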